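\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tf}{\tilde f}
\newcommand{\Top}{\operatorname{Top}_k}

\title{Comfetch Revisited: A Short Convergence Proof via Trajectory Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{Comfetch} is a federated learning algorithm in which clients train on count sketches of the weights, while the server applies momentum and Top-$k$ error feedback. Its main theorem asserts an $\mathcal O(1/\sqrt T)$ nonconvex convergence rate. We give a self-contained half-page proof of this rate, with the same step size, fewer assumptions and explicit constants. The proof measures the whole run in one norm, which reduces the analysis of momentum and error feedback to two triangle inequalities. The theorem cannot be proved exactly as printed, because it is false: its noise coefficient is too small, and with median decoding of several sketches the gradient need not tend to zero. We give counterexamples for both points. Our corrected theorem covers the single-sketch algorithm, with the sketch either fixed or redrawn in every round. For a fixed sketch, its leading noise term is optimal up to a constant.
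\end{abstract}

\section{Introduction}

Federated learning trains one model on data held by many clients, some of which may be too small to store that model. \texttt{Comfetch} \citep{feng} sends the clients a count sketch of length $c$ in place of the weights $w\in\R^d$. The clients therefore optimize the sketched objective $\tf(w)=f(\mathcal U_H(H(w)))$, where $\mathcal U_H$ decodes the sketch $H$.

Theorem 1 of \citet{feng} assumes that $f$ is $L$-smooth, that its stochastic gradients are unbiased with second moment at most $G^2$, and that the updates and weights contain heavy hitters. Take $c=1/\epsilon^2$, a sketch of total size $\mathcal O(c\log(d/\delta))$, momentum $\rho$ and step size $c(1-\rho)/(2Ld\sqrt T)$. The theorem asserts that, with probability $1-\delta$ over the sketch,
\begin{equation}\label{printed}
\min_t\|\nabla\tf(w_t)\|^2=\mathcal O(B),\qquad
B:=\frac{4Ld(f(w_0)-f^*)+G^2}{c\sqrt T}+\frac{2d^2(1+\epsilon)^2G^2}{c^2(1-\epsilon)^2\epsilon^2T}.
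\end{equation}

\textbf{The Printed Bound.} The original proof rests on the following premise:
\begin{equation}\label{premise}\tag{P}
\text{$\tf$ is $\tfrac{Ld}{c}$-smooth, and its stochastic gradients are unbiased with second moment at most $G^2$.}
\end{equation}
This premise does not follow from the assumptions. Moreover, even when it holds, no absolute constant makes \eqref{printed} true. We therefore prove a corrected statement, and not \eqref{printed} verbatim.

\textbf{Our contributions.}
\textbf{(1)} We give a \emph{short proof of the $\mathcal O(1/\sqrt T)$ guarantee} (Theorem~\ref{main}; the whole proof is Appendix~\ref{app:main}). It needs no sketch recovery theorem, no heavy hitters in the weights, no unrolled recursion and no auxiliary parameter to tune.
\textbf{(2)} We \emph{compute the constants} for fixed and redrawn sketches without using \eqref{premise}. Granting \eqref{premise}, we recover the printed noise terms for $T\le d^4/c^2$ (Corollary~\ref{cor}).
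\textbf{(3)} We show by \emph{counterexamples} that the statement has to change (Section~\ref{sec:counter}). The convergence proof does not depend on them.

\section{Preliminaries and Problem Setup}

We first fix notation for the objective and for the sketch. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $b_1,\dots,b_d$ is the standard basis.

\subsection{Federated Learning Setup}

The objective $f:\R^d\to\R$ is the average of the client losses and is bounded below by $f^*$. As in the original theorem, the weights are vectorized. The clients enter the analysis only through their averaged stochastic gradient, so their data need not be identically distributed.

\subsection{Count Sketch}

Let $2\le c\le d$. A count sketch \citep{charikar} consists of a hash $h:[d]\to[c]$ and an independent sign map $s:[d]\to\{\pm1\}$, each with uniform and pairwise independent values. We call it \emph{fully random} if all these values are independent. Its matrix $H\in\R^{c\times d}$ has entries $H_{h(i),i}=s(i)$ and is zero elsewhere. Sketching and then decoding multiplies a vector by $R=H^\top H$.

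The sets $h^{-1}(j)$ are the \emph{buckets}, and $\mu\ge d/c$ denotes the size of the largest one. Since $HH^\top$ is the diagonal matrix of bucket sizes, $\|R\|=\mu$. With $r$ independent sketches, the \emph{median decoder} returns the coordinatewise median of $H_1^\top H_1w,\dots,H_r^\top H_rw$.

\section{Related Work}

The simplest earlier argument that we know for a result of this kind is the error-feedback analysis of \citet{karimireddy}, later refined by \citet{stichk}. It applies the descent inequality to a virtual sequence, as in \citet{stich}. To bound the residual, it squares the recursion, applies Young's inequality with a free parameter, sums a geometric series and then tunes the parameter. \citet{zheng} and \citet{rothchild} extend the virtual sequence to momentum. \citet{feng} follow the latter paper, with a second series for the momentum and an appeal to count sketch recovery guarantees. We keep the virtual sequence of \citet{rothchild} and the standard descent step, and replace the other steps by the single line \eqref{buffers}.

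The ingredients of that line are known. Taking norms of entire signals is the small-gain method of \citet{zames}, applied to first-order methods by \citet{hu}. Triangle inequalities for compression residuals, taken one round at a time, appear in \citet{alistarh}, in \citet{bai} for first moments, and in \citet{moayedikia} for a different momentum recursion. The averaged objective $\E f(Rw)$ and its smoothness constant are due to \citet{mast}; we reprove the one fact that we need. Our first counterexample uses an idea of \citet{drori}, which is to make the gradient the same at every reachable iterate. We know of no earlier correction of \eqref{printed}.

\section{Comfetch}

In round $t=0,\dots,T-1$, the clients receive $H_tw_t$ and evaluate the model at $R_tw_t$, where $R_t=H_t^\top H_t$. Let $\hat g_t$ be their averaged stochastic gradient of $f$ at that point. Their uploads average to $H_t\hat g_t$, from which the server obtains $g_t=R_t\hat g_t$. Starting from $u_{-1}=e_{-1}=0$, it computes
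\begin{equation}\label{alg}
u_t=\rho u_{t-1}+g_t,\qquad
z_t=e_{t-1}+\eta u_t,\qquad
e_t=z_t-\Top(z_t),\qquad
w_{t+1}=w_t-\Top(z_t).
\end{equation}
Here $0\le\rho<1$, and $\Top$ keeps the $k\ge1$ coordinates of largest magnitude.

The original theorem refers to one fixed sketch, whereas the original algorithm redraws the sketch in every round. We treat both cases at once. Let $R$ be any random symmetric matrix with finitely many values, let each $R_t$ be a copy of $R$ independent of the earlier rounds, and put
\[
\tf(w)=\E f(Rw).
\]
For a \emph{fixed sketch} we condition on $H$. Then $R$ is constant and $\tf(w)=f(H^\top Hw)$, as in \eqref{printed}. For \emph{redrawn sketches}, $\tf$ is the sketched loss averaged over $H$.

\section{Convergence Guarantee}

We use the three assumptions of \citet{feng}, with the third one weakened.

\begin{assumption}[$L$-Smooth]\label{a1}
The gradient of $f$ is $L$-Lipschitz.
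\end{assumption}

\begin{assumption}[Unbiased and Bounded]\label{a2}
Given the past and the current sketch, a stochastic gradient of $f$ at a point $y$ has mean $\nabla f(y)$ and second moment at most $G^2$.
\end{assumption}

\begin{assumption}[Heavy Hitters]\label{a3}
For some $\epsilon\in(0,1]$, every $z_t$ satisfies $\max_i(z_t)_i^2\ge\epsilon\|z_t\|^2$.
\end{assumption}

The original assumption also requires $\max_i(w_t)_i^2\ge\|w_t\|^2/c$. Theorem~\ref{main} needs neither this nor the relation $c=1/\epsilon^2$.

\begin{theorem}\label{main}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Let $\lambda$ and $\sigma$ be such that $\tf$ is $\lambda Ld/c$-smooth and $\E\|g_t\|^2\le\sigma^2$ for all $t$. One may always take
\begin{equation}\label{constants}
\lambda=\frac cd\,\|\E R^2\|,\qquad \sigma^2=G^2\,\E\|R\|^2.
\end{equation}
Let $D=\tf(w_0)-f^*$. With step size $\eta=\frac{c(1-\rho)}{2Ld\sqrt T}$, the iterates \eqref{alg} satisfy
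\begin{equation}\label{bound}
\E\min_{t<T}\|\nabla\tf(w_t)\|^2
\le\frac1T\sum_{t<T}\E\|\nabla\tf(w_t)\|^2
\le\frac{4LdD}{c\sqrt T}+\frac{\lambda\sigma^2}{2\sqrt T}+\frac{\lambda^2\sigma^2}{(1-\rho)^2\epsilon^2T}.
\end{equation}
\end{theorem}

In particular, the rate $\mathcal O(1/\sqrt T)$ holds for \emph{every} fixed sketch. The expectation over the gradient noise is omitted in \eqref{printed}, but it is present in the original proof. The next result evaluates the constants.

\begin{corollary}\label{cor}
In Theorem~\ref{main}, treat $\rho$ as a constant.
\begin{enumerate}
\item[(a)] \textup{(Original premise.)} Under \eqref{premise}, the bound holds with $\lambda=1$ and $\sigma=G$. If $c=1/\epsilon^2$ and $T\le d^4/c^2$, it is $\mathcal O(B)$, with $\tf(w_0)$ in place of $f(w_0)$.
\item[(b)] \textup{(Fixed sketch.)} For every $H$, the bound holds with $\lambda=c\mu^2/d$ and $\sigma=\mu G$. With probability at least $1-\delta$ we have $\mu\le\frac dc+\sqrt{d/\delta}$. For a fully random sketch this estimate may be replaced by $\mu\le\frac{3d}{2c}+\log_2\frac c\delta$, and if $d\ge c\log_2\frac c\delta$ the bound is then
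\[
\mathcal O\Bigl(\frac{LdD}{c\sqrt T}+\frac{d^3G^2}{c^3\sqrt T}+\frac{d^4G^2}{c^4\epsilon^2T}\Bigr).
\]
\item[(c)] \textup{(Redrawn sketches.)} The bound holds with $\lambda=2$ and $\sigma^2=G^2\E\mu^2$. For fully random sketches and $d\ge c\log_2c$, it is
\[
\mathcal O\Bigl(\frac{LdD}{c\sqrt T}+\frac{d^2G^2}{c^2\sqrt T}+\frac{d^2G^2}{c^2\epsilon^2T}\Bigr).
\]
\end{enumerate}
\end{corollary}

Part (c) shows that redrawing the sketch restores, up to constants, both the claimed smoothness $Ld/c$ and the printed $1/T$ term. Theorem~\ref{main} is proved in Appendix~\ref{app:main} and Corollary~\ref{cor} in Appendix~\ref{app:sketch}.

\section{Counterexamples}\label{sec:counter}

This section explains why \eqref{bound} differs from \eqref{printed}. The propositions use $\rho=0$ and the prescribed step size, and their random sketches are fully random. The phrase ``all original assumptions'' includes $\epsilon=c^{-1/2}$ and the heavy-hitter condition on the weights. The proofs are in Appendix~\ref{app:counter}.

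\subsection{Single Sketch}

\emph{The printed noise term $G^2/(c\sqrt T)$ is too small.}

\begin{proposition}\label{single}
Let $L=G=1$.
\begin{enumerate}
\item[(a)] Let $d=2c$, $k=\lceil\sqrt c\rceil$ and $T\le c^4$, with the sketch fixed or redrawn. There is an instance, independent of the sketches and with $\tf(w_0)=f(w_0)$, on which every run satisfies
\[
\min_t\|\nabla\tf(w_t)\|^2\ge\frac1{8\pi\sqrt T},\qquad\text{while}\qquad B=\mathcal O(c/T).
\]
As $c\to\infty$, all original assumptions hold with probability tending to $1$. For a fixed sketch, \eqref{premise} also holds with probability at least $e^{-2}-o(1)$.
\item[(b)] For every fixed $H$, every $k\ge\mu$ and all large $T$, there is an instance satisfying Assumptions \ref{a1}--\ref{a3} with $\epsilon=1/\mu$ such that, with the constants \eqref{constants},
\[
\|\nabla\tf(w_t)\|^2=\frac{\lambda\sigma^2}{4\pi\sqrt T}\quad\text{for all }t,
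\]
while the first and last terms of \eqref{bound} are $\mathcal O(1/T)$ as $T\to\infty$.
\end{enumerate}
\end{proposition}

By (a), the bound \eqref{printed} fails by a factor $\Omega(\sqrt T/c)$. Thus, for $d=2c$, the range of $T$ in Corollary~\ref{cor}(a) has the right order. By (b), the middle term of \eqref{bound} is optimal within a factor $2\pi$ for each fixed sketch.

\subsection{Median of Several Sketches}

\emph{With the median decoder, \eqref{printed} fails even if its constant may depend on everything except $T$.} The median creates kinks in $\tf$, and the iterates can be trapped around one of them.

\begin{proposition}\label{median}
Let $d=\lceil c\ln c\rceil$ and $\delta=c^{-6}$. Use the median decoder with $r$ fixed sketches, where $r\ge3$ is odd and $r=\mathcal O(\log(d/\delta))$, and run \eqref{alg} with exact gradients $g_t=\nabla\tf(w_t)$. For large $c$ there are $f$ and $w_0$, independent of $T$ and of the sketches, with the following property. With probability greater than $\delta$, all original assumptions hold and $\|\nabla\tf(w_t)\|^2>1/4$ for all $T$ and all $t$.
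\end{proposition}

\subsection{Initialization and Momentum}

\emph{The initial value must be $\tf(w_0)$ rather than $f(w_0)$.} Take $f(x)=\sqrt{1+x_1^2}$ with exact gradients, $w_0=K(0,2^2,\dots,2^d)$, and a fixed sketch in which coordinate $1$ shares its bucket. Then $f(w_0)=f^*$, but $|(Rw_0)_1|\ge4K$. The distance travelled in $T$ rounds is bounded independently of $K$. Hence, for any $T$, a large $K$ gives $\|\nabla\tf(w_t)\|^2\ge1/2$ throughout the run.

\emph{The bound must depend on $\rho$.} If $\rho\to1$ with $T$ fixed, then $\eta\to0$ while $\E\|u_t\|^2\le T^2\sigma^2$. All iterates therefore tend to $w_0$, which need not be stationary.

\section{Conclusion}

The convergence of single-sketch \texttt{Comfetch} follows from the chain rule, two triangle inequalities and the descent inequality. No recovery property of the count sketch is involved. The median decoder, which supplies such properties, can instead prevent convergence.

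Two questions about constants remain open. The $1/T$ term in Corollary~\ref{cor}(b) exceeds the printed one by a factor of order $(d/c)^2$, and we have not shown that this loss is necessary. That term is dominated by the optimal middle term once $T\ge4\lambda^2/((1-\rho)\epsilon)^4$. We also do not know whether the power of $d/c$ in the middle term of Corollary~\ref{cor}(c) is optimal.

\begin{thebibliography}{99}

\bibitem[Alistarh et~al.(2018)]{alistarh}
D.~Alistarh, T.~Hoefler, M.~Johansson, S.~Khirirat, N.~Konstantinov, and C.~Renggli.
The convergence of sparsified gradient methods. \emph{NeurIPS}, 2018.

\bibitem[Bai et~al.(2026)]{bai}
H.~Bai, J.~Sun, S.~Yang, B.~Xue, and L.~Zhang.
Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610, 2026.

\bibitem[Charikar et~al.(2002)]{charikar}
M.~Charikar, K.~Chen, and M.~Farach-Colton.
Finding frequent items in data streams. \emph{ICALP}, 2002.

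\bibitem[Demidovich et~al.(2025)]{mast}
Y.~Demidovich, G.~Malinovsky, E.~Shulgin, and P.~Richt\'arik.
MAST: Model-agnostic sparsified training. \emph{ICLR}, 2025. arXiv:2311.16086.

\bibitem[Drori and Shamir(2020)]{drori}
Y.~Drori and O.~Shamir.
The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020. arXiv:1910.01845.

\bibitem[Feng et~al.(2021)]{feng}
B.~Feng, T.~Rabbani, M.~Bornstein, K.~R. Sang, Y.~Yang, A.~Varshney, and F.~Huang.
Comfetch: Federated learning of large networks on constrained clients via sketching. arXiv:2109.08346, 2021.

\bibitem[Hu and Lessard(2017)]{hu}
B.~Hu and L.~Lessard.
Control interpretations for first-order optimization methods. arXiv:1703.01670, 2017.

\bibitem[Karimireddy et~al.(2019)]{karimireddy}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi.
Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019. arXiv:1901.09847.

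\bibitem[Moayedikia(2026)]{moayedikia}
A.~Moayedikia.
Dimension-free buffer bounds for compressed-momentum error feedback. arXiv:2611.25463, 2026.

\bibitem[Rothchild et~al.(2020)]{rothchild}
D.~Rothchild, A.~Panda, E.~Ullah, N.~Ivkin, I.~Stoica, V.~Braverman, J.~Gonzalez, and R.~Arora.
FetchSGD: Communication-efficient federated learning with sketching. \emph{ICML}, 2020. arXiv:2007.07682.

\bibitem[Stich et~al.(2018)]{stich}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi.
Sparsified SGD with memory. \emph{NeurIPS}, 2018.

\bibitem[Stich and Karimireddy(2019)]{stichk}
S.~U. Stich and S.~P. Karimireddy.
The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

\bibitem[Zames(1966)]{zames}
G.~Zames.
On the input-output stability of time-varying nonlinear feedback systems, Part I. \emph{IEEE Transactions on Automatic Control}, 11(2), 1966.

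\bibitem[Zheng et~al.(2019)]{zheng}
S.~Zheng, Z.~Huang, and J.~T. Kwok.
Communication-efficient distributed blockwise momentum SGD with error-feedback. \emph{NeurIPS}, 2019. arXiv:1905.10936.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{main}}\label{app:main}

\begin{proof}
\textbf{Constants.} We have $\tf\ge f^*$ and $\nabla\tf(w)=\E[R\nabla f(Rw)]$. By Assumption~\ref{a2}, $g_t$ has mean $\nabla\tf(w_t)$ given the earlier rounds, and $\E\|g_t\|^2\le G^2\E\|R\|^2$. For a unit vector $v$, Assumption~\ref{a1} and Cauchy--Schwarz give
\[
\langle v,\nabla\tf(x)-\nabla\tf(y)\rangle
\le L\,\E\bigl[\|Rv\|\,\|R(x-y)\|\bigr]
\le L\,\|\E R^2\|\,\|x-y\|.
\]
This justifies \eqref{constants}. Put $\Lambda=\lambda Ld/c$ and $\alpha=\eta/(1-\rho)$.

\textbf{Momentum and error.} For a random sequence $a$, define the norm $\|a\|_T=(\frac1T\sum_{t=0}^{T-1}\E\|a_t\|^2)^{1/2}$. It is finite for all the sequences in \eqref{alg}. Delaying a sequence by one round, with a zero in front, does not increase it. By Assumption~\ref{a3}, $\|e_t\|\le\sqrt{1-\epsilon}\,\|z_t\|\le(1-\frac\epsilon2)\|z_t\|$. The triangle inequality applied to \eqref{alg} therefore gives
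\begin{equation}\label{buffers}
\|u\|_T\le\rho\|u\|_T+\sigma,\qquad
\|e\|_T\le\bigl(1-\tfrac\epsilon2\bigr)\bigl(\|e\|_T+\eta\|u\|_T\bigr).
\end{equation}
Hence $\|u\|_T\le\sigma/(1-\rho)$ and $\|e\|_T\le2\alpha\sigma/\epsilon$.

\textbf{Descent.} Let $x_t=w_t-e_{t-1}-\alpha\rho u_{t-1}$. Then $x_0=w_0$, and
\[
x_{t+1}-x_t=-\eta u_t-\alpha\rho(u_t-u_{t-1})=-\alpha g_t,\qquad
\|w-x\|_T\le\alpha\sigma\Bigl(\frac2\epsilon+\frac\rho{1-\rho}\Bigr)\le\frac{2\alpha\sigma}{(1-\rho)\epsilon}.
\]
Since $x_t$ is determined by the earlier rounds, smoothness gives
\[
\E\tf(x_{t+1})\le\E\tf(x_t)-\alpha\,\E\langle\nabla\tf(x_t),\nabla\tf(w_t)\rangle+\tfrac12\Lambda\alpha^2\sigma^2.
\]
Sum over $t<T$, and apply $\|y\|^2\le2\langle y',y\rangle+\|y-y'\|^2$ with $y=\nabla\tf(w_t)$ and $y'=\nabla\tf(x_t)$:
\[
\|\nabla\tf(w)\|_T^2\le\frac{2D}{\alpha T}+\alpha\Lambda\sigma^2+\Lambda^2\|w-x\|_T^2.
\]
As $\alpha=c/(2Ld\sqrt T)$ and $\alpha\Lambda=\lambda/(2\sqrt T)$, this yields \eqref{bound}.
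\end{proof}

\textit{Remark 1.} Linearity of the decoder is used only in the first paragraph, so Corollary~\ref{cor}(a) holds for any decoder that satisfies \eqref{premise}. The original range of indices $1\le t\le T$ is covered, at the cost of a factor $2$, by running the argument for $T+1$ rounds with the same $\eta$.

\textit{Remark 2.} The only property of $\Top$ that we used is $\|e_t\|^2\le(1-\epsilon)\|z_t\|^2$. This inequality can be summed over layers, so layerwise Top-$k$ is covered. Suppose next that Assumption~\ref{a3} holds only on an event $A$. Apply the proof to the variant that subtracts all of $z_t$ from $w_t$, and sets $e_t=0$, whenever the assumption fails. The two algorithms agree on $A$. So \eqref{bound} holds with the constants \eqref{constants} and with the indicator of $A$ inside the expectations.

\section{Sketches}\label{app:sketch}

Corollary~\ref{cor} needs only the following standard computations.

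\begin{lemma}\label{loads}
A count sketch satisfies $\E R^2=(1+\frac{d-1}c)I$ and $\Pr(\mu>\frac dc+y)\le d/y^2$ for $y>0$. If it is fully random, then also $\Pr(\mu>y)\le c\,e^{d/c}\,2^{-y}$.
\end{lemma}

\begin{proof}
Let $n_j$ be the size of bucket $j$. The entry $(R^2)_{il}$ is $s(i)s(l)n_{h(i)}$ if $h(i)=h(l)$, and zero otherwise. Its mean is $0$ for $i\ne l$ and $1+(d-1)/c$ for $i=l$. Each $n_j$ has mean $d/c$ and variance at most $d/c$. In the fully random case, $\E2^{n_j}=(1+1/c)^d\le e^{d/c}$. The tail bounds follow from Chebyshev's and Markov's inequalities and a union bound over the $c$ buckets.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) If $T\le d^4/c^2$ and $c=1/\epsilon^2$, then $G^2/\sqrt T\le d^2G^2/(c^2\epsilon^2T)$. Since also $d\ge c$, the last term of $B$ absorbs the last two terms of \eqref{bound}.

(b) Substitute $\|R\|=\mu$ in \eqref{constants} and apply the tail bounds, noting that $\log_2e<3/2$.

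(c) Here $\frac cd\|\E R^2\|=(c+d-1)/d\le2$. The last tail bound gives $\Pr(\mu>\frac{3d}{2c}+\log_2c+y)\le2^{-y}$, and hence $\E\mu^2=\mathcal O((d/c+\log_2c)^2)$.
\end{proof}

\section{Proofs of the Counterexamples}\label{app:counter}

\begin{proof}[Proof of Proposition \ref{single}]
For a unit vector $v$ and $p\in(0,1]$, let
\[
f(x)=p\sin\bigl(\langle v,x\rangle/\sqrt p\bigr).
\]
Let the stochastic gradient be $\nabla f(x)/p$ with probability $p$, and $0$ otherwise. Assumptions \ref{a1} and \ref{a2} hold with $L=G=1$, and $f^*=-p$. Whenever $\langle v,x\rangle$ is a multiple of the period $P=2\pi\sqrt p$, we have $f(x)=0$ and $\nabla f(x)=\sqrt p\,v$.

(a) Take $v=b_1$, $p=\eta/(2\pi)=1/(8\pi\sqrt T)$, and $w_0=Kb_2$ with $K\in P\mathbb Z$. Every $R$ is an integer matrix with unit diagonal. If $w_t\in P\mathbb Z^d$, then $\eta g_t$ is either $0$ or $PR_tb_1$. By induction, $w_t$ and $e_t$ stay in $P\mathbb Z^d$. On this lattice $f=\tf=0$, and the first coordinate of $\nabla\tf$ is $\sqrt p$. This proves the lower bound. On the other hand, since $T\le c^4$,
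\[
B=\frac{8p}{\sqrt T}+\frac1{c\sqrt T}+\mathcal O\Bigl(\frac cT\Bigr)=\mathcal O\Bigl(\frac cT\Bigr).
\]

By Lemma~\ref{loads}, all the sketches used have $\mu\le\sqrt c$, except with probability at most $c^5e^22^{-\sqrt c}=o(1)$. On this event, by induction, each $z_t$ has at most $\sqrt c$ nonzero coordinates and $e_t=0$. So Assumption~\ref{a3} holds with $\epsilon=c^{-1/2}$. Also $\|w_t-w_0\|\le TP\sqrt d$, so coordinate $2$ is a heavy hitter of every $w_t$ when $K$ is large.

Finally, a fixed sketch leaves coordinate $1$ alone in its bucket with probability $(1-1/c)^{2c-1}\to e^{-2}$. In that case $\tf=f$ and $g_t=\hat g_t$, so \eqref{premise} holds.

(b) Let $v$ be the normalized row of $H$ that belongs to a largest bucket. Then $Rv=\mu v$, and $v$ has $\mu$ nonzero coordinates. Take $w_0=0$ and $p=\eta\mu^2/(2\pi)$, which is at most $1$ for large $T$. Each $z_t$ is a multiple of $v$, so $e_t=0$ and Assumption~\ref{a3} holds with $\epsilon=1/\mu$. By induction, each nonzero step lowers $\langle v,Rw_t\rangle$ by $\eta\mu^2/\sqrt p=P$. Therefore
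\[
\|\nabla\tf(w_t)\|^2=\mu^2p=\frac{c\mu^4}{4\pi d\sqrt T}=\frac{\lambda\sigma^2}{4\pi\sqrt T}.
\]
Since $D=p$, the other two terms of \eqref{bound} are $\mathcal O(1/T)$.
\end{proof}

\textit{Remark.} In (b), the best smoothness constant of $\tf$ and the second moment of $g_t$ both equal $\mu^2\ge(d/c)^2$. So both estimates in \eqref{premise} fail whenever $d>c$.

\begin{proof}[Proof of Proposition \ref{median}]
Write $r=2n+1$, and note that $r=\mathcal O(\log c)$. Take
\[
f(x)=\sin(x_1-x_2),\qquad w_0=(0,0,\theta,2^4,2^5,\dots,2^d),
\]
with $\theta\in(0,1)$ to be chosen. Here $L=G^2=2$. For $j\ge3$ and $i\in\{1,2\}$, define
\[
\beta_{ji}=s_j(i)\sum_{l\ge4,\ h_j(l)=h_j(i)}s_j(l)\,2^l.
\]
If the sum is nonempty, it is a nonzero multiple of $16$. Consider the following events.
\begin{enumerate}
\item[(i)] The bucket of coordinate $1$ is $\{1,2\}$ in sketch $1$ and $\{1,2,3\}$ in sketch $2$, and the signs agree within each of these two buckets.
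\item[(ii)] All the sums $\beta_{ji}$ are nonempty.
\item[(iii)] Exactly $n$ of the $\beta_{j1}$ are positive, and exactly $n$ of the $\beta_{j2}$ are negative.
\end{enumerate}
Since $(1-1/c)^d\sim1/c$, event (i) has probability $(1+o(1))/(8c^5)$, and (ii) has probability $1-\mathcal O(r/c)$. Events (ii) and (iii) are independent of (i). Given (ii), the factors $s_j(i)$ make the signs of the $\beta_{ji}$ independent and uniform. So (iii) has conditional probability $\bigl(\binom{2n-1}{n}2^{1-2n}\bigr)^2\ge r^{-2}$. For large $c$, all three events hold together with probability greater than $c^{-6}=\delta$. Assume that they do.

Consider the segment of points that agree with $w_0$ except that their third coordinate ranges over $[-1,1]$, and let $x$ be sufficiently close to it. Sketches $1$ and $2$ give the estimates $x_1+x_2$ and $x_1+x_2+x_3$ for both of the first two coordinates. These estimates lie in $(-2,2)$, while every other estimate of these coordinates is within $2$ of its $\beta_{ji}$. By (iii), the median selects the larger of the two small estimates for coordinate $1$ and the smaller one for coordinate $2$. Hence
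\[
\tf(x)=\sin|x_3|
\]
near the segment.

It follows that $e_t=0$ and only the third coordinate moves, by the map $y\mapsto y-\eta\operatorname{sign}(y)\cos y$. Since $\eta\le1$, this map sends $[-1,1]\setminus\{0\}$ into $[-1,1]$, and it is injective on each side of $0$. So only countably many $\theta$ reach $0$ for some $T$ and $t$. Fix any other $\theta$. Then $\tf$ is differentiable at every iterate, and $\|\nabla\tf(w_t)\|^2\ge\cos^21>1/4$. Finally, $z_t$ has one nonzero coordinate and $(w_t)_d^2=4^d\ge\frac12\|w_t\|^2$, so both heavy-hitter conditions hold.
\end{proof}

\end{document}
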